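\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\cyc}{cyc}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Prime tuples and correlations on the symmetric group]{Prime tuples and correlations of multiplicative class functions on the symmetric group}
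\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the translates $h_1\sigma,\dots,h_k\sigma$ of a uniform permutation $\sigma\in S_n$ by a fixed number of arbitrary distinct permutations with minimal Hamming distance $d$. For shifts of equal sign we prove an analogue of the Hardy--Littlewood prime tuples conjecture: the probability that all translates are $n$-cycles is given by an explicit singular series, with the optimal relative error $O(1/d)$. For $d\to\infty$ we determine the joint law of the complete cycle types up to $o(1)$ in total variation. We deduce an analogue of Elliott's conjecture, for correlations of every fixed order of multiplicative class functions bounded by one.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A random permutation splits into cycles in much the same way as a random integer splits into primes, see \cite{ABT}. In this comparison the $n$-cycles are the primes of $S_n$, and the multiplicative functions are the products $\prod_m f_m^{C_m}$, where $C_m$ is the number of cycles of length $m$. The characteristic polynomial of a permutation matrix,
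\begin{align}
Z_n(x)(\sigma)=\det(I-x\sigma)=\prod_{m=1}^n(1-x^m)^{C_m(\sigma)},
\end{align}
is such a product. So are the functions $W^n(f)(x)=\prod_m f(x^m)^{C_m}$ of Dehaye and Zeindler \cite{DeZ}. Hambly, Keevash, O'Connell and Stark \cite{HKOS} found Gaussian fluctuations for $\log Z_n(x)$. Zeindler \cite{Zei} extended their result to
\[
w^n(f)(x)=\sum_{m=1}^nC_m\log f(x^m)\in\C=\R^2,
\]
with the principal branch of the logarithm. We quote the case of the uniform measure.

\begin{theorem}[Zeindler]\label{thm_zeindler}
Let $f:S^1\to\C$ be real analytic, with all its zeros at roots of unity. Let $x=e^{2\pi it}$ be of finite type, that is, $\operatorname{dist}(mt,\Z)\ge Km^{-\gamma}$ for some $K,\gamma>0$ and all $m\geq1$. Put $v(s)=\log f(e^{2\pi is})$, $m(f)=\int_0^1v\,ds$ and $\Sigma=\int_0^1vv^T\,ds$. Then, for uniform $\sigma\in S_n$,
\[
\frac{w^n(f)(x)(\sigma)-m(f)\log n}{\sqrt{\log n}}\xrightarrow{d}\mathcal N(0,\Sigma).
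\]
\end{theorem}

Later work treats several points $x$ at once \cite{DaZ} and the maximum over $x$ \cite{CZ}. These results concern the cycles of a single permutation, and Theorem~\ref{thm_zeindler} is in this sense a theorem of Erd\H os--Kac type.

The deeper questions about integers concern the joint factorization of several translates $N+h_1,\dots,N+h_k$. Hardy and Littlewood \cite{HL} predicted how often all of them are prime. Elliott's conjecture \cite{Ell}, in the form given in \cite{MRT}, predicts that correlations of bounded multiplicative functions vanish unless every factor imitates a character. For polynomials over finite fields see \cite{SS}.

We ask these questions for the translates $h_1\sigma,\dots,h_k\sigma$ of a uniform permutation by prescribed $h_1,\dots,h_k\in S_n$. For two translates there is a classical exact formula \cite{Boc}, see also \cite{Sta}.

\begin{theorem}[Boccara]\label{thm_boccara}
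For $h\in S_n$ and uniform $\sigma\in S_n$,
\[
\Pb[\sigma\text{ and }h\sigma\text{ are $n$-cycles}]=\frac1n\int_0^1\prod_{m=1}^n\bigl(t^m-(t-1)^m\bigr)^{C_m(h)}\,dt .
\]
\end{theorem}

More generally, Schur orthogonality reduces the case $k=2$ to character ratios, for which strong bounds are known \cite{LS}. This reduction is lost for $k\ge3$. Even for equal shifts, the mean of a product of three characters is a Kronecker coefficient. The closest earlier result that we know is due to Kim and Wormald \cite{KW}. They take independent random perfect matchings and find the probability that certain patterns of pairs all form Hamilton cycles. Cycles of bounded length in words of random permutations are studied in \cite{Nica,KM}.

In this paper $k$ is any fixed number, $\sigma$ is uniform, and the shifts are deterministic. Let $d$ be their minimal Hamming distance. We obtain the following.
\begin{itemize}
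\item For shifts of equal sign, a Hardy--Littlewood formula with an explicit singular series and relative error $O(1/d)$ (Theorem~\ref{thm_tuples}). No relation between $d$ and $n$ is required, and the mutual distances may be of very different orders.
\item For $d\to\infty$, the joint law of all cycle counts of all translates, up to $o(1)$ in total variation (Theorem~\ref{thm_joint}).
\item An analogue of Elliott's conjecture for functions bounded by one (Theorem~\ref{thm_elliott}), and a joint version of Theorem~\ref{thm_zeindler} (Corollary~\ref{cor_clt}).
\end{itemize}

The first result has two ingredients. If $d$ is comparable to $n$, we bound correlations of characters through the angle between the invariant vectors of the diagonal subgroup of $S_n^k$ and those of a conjugate subgroup. We then show that the singular series is almost harmonic for the operation of revealing one value of $\sigma$, which reduces arbitrary shifts to the first case. The second result rests on a switching that changes the cycle type of one translate and preserves those of all others.

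Several of the tools come from elsewhere. Angles between invariant subspaces are familiar from property (T) \cite{Kas}, and the commutator argument in Lemma~\ref{lem_goursat} is that of the Goursat--Ribet lemma \cite{Rib}. Revealing a matching step by step is also the starting point of \cite{KW}. Switchings are standard for random graphs \cite{Wor}, as are random transpositions in the Stein--Chen method \cite{CDM}. In the last section we use Hal\'asz's method in the form given in \cite{GHS}. Mean values of multiplicative functions of one permutation were studied by Manstavi\v cius \cite{Man}.

Section~\ref{sec_main} contains the definitions and statements, and Section~\ref{sec_prelim} collects standard facts. Section~\ref{sec_aux} proves an auxiliary theorem for distant shifts. Theorems~\ref{thm_tuples} and~\ref{thm_joint} are proved in Sections~\ref{sec_tuples} and~\ref{sec_joint}, and Section~\ref{sec_mult} treats multiplicative class functions.

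\section{Definitions and main theorems}\label{sec_main}

\subsection{Translates of a random permutation}

We write $[n]=\{1,\dots,n\}$ and compose permutations from right to left. Throughout, $k\ge2$ is fixed, $\sigma$ is uniform on $S_n$, and $h_1,\dots,h_k\in S_n$ are distinct and may depend on $n$ in any way. We put
\[
\pi_i=h_i\sigma .
\]
Constants depend only on $k$ unless we say otherwise.

\begin{definition}
For a non-empty set $S\subset[k]$, let $d_S$ be the number of $y\in[n]$ for which the values $h_i(y)$, $i\in S$, are not all equal. We write $d_{ij}$ for $d_{\{i,j\}}$ and set
\[
d=\min_{i\ne j}d_{ij},\qquad \rho_S=1-\frac{d_S}n,\qquad \nu_S=(-1)^{|S|-1}.
\]
The singular series of the shifts is
\[
\mathfrak S=\prod_{|S|\ge2}(1-\rho_S)^{\nu_S}.
\]
\end{definition}

\subsection{Prime tuples}

All $n$-cycles have the same sign. The translates can therefore all be $n$-cycles only if the shifts have the same sign.

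\begin{theorem}\label{thm_tuples}
Let $h_1,\dots,h_k\in S_n$ be distinct and of the same sign. Then
\begin{align}\label{eq_tuples}
\Pb[h_1\sigma,\dots,h_k\sigma\text{ are all $n$-cycles}]=\frac{2^{k-1}\,\mathfrak S}{n^k}\Bigl(1+O\Bigl(\frac1d\Bigr)\Bigr),
\end{align}
with an implied constant depending only on $k$.
\end{theorem}

Since $\sum_{|S|\ge2}\nu_S=1-k$, the main term equals $2^{k-1}n^{-1}\prod_{|S|\ge2}d_S^{\nu_S}$. For $k=3$ it is
\[
\frac{4\,d_{\{1,2,3\}}}{n\,d_{12}\,d_{13}\,d_{23}}.
\]

The error term is optimal for every $k$. Take $h_1=1$, and let $h_2,\dots,h_k$ be disjoint cycles of odd length $d$. A uniform $n$-cycle induces independent cyclic orders on their supports. By Theorem~\ref{thm_boccara} the probability is then exactly $n^{-1}(2/(d+1))^{k-1}$, while the main term is $n^{-1}(2/d)^{k-1}$.

Every even permutation is a product of two $n$-cycles, see \cite{Ber}. Theorem~\ref{thm_tuples} gives at once a simultaneous version.

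\begin{corollary}
There is a constant $d_0(k)$ with the following property. If $h_1,\dots,h_k\in S_n$ have the same sign and $d\ge d_0(k)$, then some $\sigma\in S_n$ makes all $h_i\sigma$ into $n$-cycles.
\end{corollary}

Some condition on $d$ is needed. If $c$ is a $3$-cycle, then $\sigma$, $c\sigma$ and $c^2\sigma$ are never all $n$-cycles. This is the counterpart of the triple $N,N+2,N+4$.

\subsection{The joint law of the cycle types}

For $m\ge1$ and non-empty $S\subset[k]$ put
\begin{align}\label{eq_q}
q_{m,S}=\sum_{T\supset S}(-1)^{|T\setminus S|}\rho_T^m .
\end{align}
For any $i\in S$, this is the probability that $S$ is exactly the set of $j$ for which $h_j$ agrees with $h_i$ at each of $m$ independent uniform points. In particular $q_{m,S}\ge0$. Let $Y_{m,S}$ be independent Poisson variables with means $q_{m,S}/m$, and let $\varepsilon$ be an independent fair sign.

\begin{definition}
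The $b$-data of a permutation are its sign and its cycle counts $C_1,\dots,C_b$. The $b$-resampling of $(\pi_1,\dots,\pi_k)$ is the tuple $(\tau_1,\dots,\tau_k)$ in which, given $\sigma$, the $\tau_i$ are independent and $\tau_i$ is uniform among the permutations with the same $b$-data as $\pi_i$.
\end{definition}

\begin{theorem}\label{thm_joint}
Let $h_1,\dots,h_k\in S_n$ be distinct.
\begin{enumerate}
\item For every $1\le b\le n$, the total variation distance between
\[
\Bigl(\sgn\sigma,\ \bigl(C_m(\pi_i)\bigr)_{m\le b,\,i\le k}\Bigr)
\quad\text{and}\quad
\Bigl(\varepsilon,\ \Bigl(\sum_{S\ni i}Y_{m,S}\Bigr)_{m\le b,\,i\le k}\Bigr)
\]
is $O(\sqrt{b/n})$.
\item Suppose that $d\to\infty$, and choose $b$ with $b/n\to0$ and $bd/n\to\infty$. Then the total variation distance between the $k$-tuple of cycle types of $(\pi_1,\dots,\pi_k)$ and that of its $b$-resampling tends to $0$.
\end{enumerate}
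\end{theorem}

Asymptotically, the translates thus depend on each other only through their signs and through cycles that they literally share. If $d/n\to1$, only the signs remain. The proof of (1) also covers $k=1$, where the Poisson approximation is due to Arratia and Tavar\'e \cite{AT}. We do not give a rate in (2).

\subsection{Multiplicative class functions}

For $|z|=1$, the choices $f_m=z^m$ and $f_m=-z^m$ make $\prod_mf_m^{C_m}$ a constant multiple of $1$ and of $\sgn$ respectively. These functions take the place of the characters in Elliott's conjecture.

\begin{theorem}\label{thm_elliott}
Let $F_1=\prod_mf_m^{C_m}$ with $|f_m|\le1$, and let $F_2,\dots,F_k$ be arbitrary class functions bounded by $1$. All of them may depend on $n$. If
\begin{align}\label{eq_nonpret}
\Delta:=\min_{|z|=1,\ s=\pm1}\ \sum_{n/d<m\le n}\frac{1-s\Re(f_mz^m)}m\longrightarrow\infty,
\end{align}
then $\E[F_1(h_1\sigma)\cdots F_k(h_k\sigma)]\to0$.
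\end{theorem}

The cutoff $n/d$ has the right order. Suppose that $d=d_{12}$, that $|f_m|=1$, and that $f_m=1$ for $m>b$, where $b=o(n/d)$. Then $\E[F_1(\pi_1)\overline{F_1(\pi_2)}]\to1$ by Theorem~\ref{thm_joint}(1).

\begin{corollary}\label{cor_W}
Fix $x\in S^1$, not a root of unity, and a continuous $f:S^1\to\C$ with $|f|\le1$ that is not of the form $f(u)=\pm u^j$, $j\in\Z$. If $d\to\infty$, the conclusion of Theorem~\ref{thm_elliott} holds for $F_1=W^n(f)(x)$.
\end{corollary}

Finally, $w^n(f)(x)$ is logarithmically correlated for the Hamming metric.

\begin{corollary}\label{cor_clt}
Let $f$ and $x$ be as in Theorem~\ref{thm_zeindler}. Suppose that $\log(n/d_{ij})/\log n\to\alpha_{ij}$ for $i\ne j$, and put $\alpha_{ii}=1$. Then the $k$ variables
\[
\frac{w^n(f)(x)(h_i\sigma)-m(f)\log n}{\sqrt{\log n}}
\]
converge jointly to a centered Gaussian vector with covariance blocks $\alpha_{ij}\Sigma$.
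\end{corollary}

\section{Preliminaries}\label{sec_prelim}

\subsection{Characters}

We refer to \cite[Chapter I]{Mac} for the character theory of $S_n$. The level of a partition $\la\vdash n$ is $\lev(\la)=n-\max(\la_1,\la_1')$, where $\la'$ is the conjugate partition.

\begin{lemma}\label{lem_characters}
If $\lev(\la)\le b$, then $\chi_\la$ is a function of the $b$-data. For every $\la\vdash n$ and every $3$-cycle $c$,
\[
\frac{\chi_\la(c)}{\chi_\la(1)}\le\Bigl(1-\frac{\lev(\la)}n\Bigr)^2+O\Bigl(\frac1n\Bigr).
\]
\end{lemma}

\begin{proof}
The character $\chi_\la$ is a linear combination of the permutation characters of Young subgroups $S_\mu$ with $\mu_1\ge\la_1$. These depend only on $C_1,\dots,C_{n-\la_1}$. Together with $\chi_{\la'}=\sgn\cdot\chi_\la$ this gives the first claim.

The sum of the $n(n-1)(n-2)/3$ three-cycles acts in the representation $\la$ as the sum of the squared contents of $\la$ minus $\binom n2$. In Frobenius coordinates $(\alpha_j\,|\,\beta_j)$, the sum of the squared contents is at most
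\[
\frac13\sum_j\bigl((\alpha_j+\tfrac12)^3+(\beta_j+\tfrac12)^3\bigr)\le\frac n3\max(\la_1,\la_1')^2.\qedhere
\]
\end{proof}

For $0\le a\le n-1$, let $V_a$ be the $a$-th exterior power of the standard representation, and let $\chi_a$ be its character. The space $V_a\subset\bigwedge^a\C^n$ is irreducible, with dimension $\binom{n-1}a$ and level $\min(a,n-1-a)$. Moreover $\chi_{n-1-a}=\sgn\cdot\chi_a$ and
\begin{align}\label{eq_hooks}
\frac{Z_n(z)(\pi)}{1-z}=\sum_{a=0}^{n-1}(-z)^a\chi_a(\pi),\qquad
n\,\one\{\pi\text{ is an $n$-cycle}\}=\sum_{a=0}^{n-1}(-1)^a\chi_a(\pi).
\end{align}
The coefficient of $z^j$ in $Z_n(z)(\pi)$ is
\begin{align}\label{eq_zeta}
\zeta_j(\pi)=\sum_{|A|=j,\ \pi A=A}(-1)^{\cyc(\pi|_A)},
\end{align}
where $\cyc$ is the number of cycles. By \eqref{eq_hooks}, $(-1)^a\chi_a=\sum_{j\le a}\zeta_j$.

\subsection{Revealing a permutation}\label{sec_reveal}

Suppose that values of $\sigma$ or $\sigma^{-1}$ are revealed one at a time, at adaptively chosen points. Given these values, the rest of $\sigma$ is a uniform bijection between the unused arguments and the unused values. In particular, for a uniform permutation $R$ of $N$ points, the length of the cycle of a given point is uniform on $[N]$. Also, for $u\ne v$,
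\begin{align}\label{eq_hit}
\Pb\bigl[v\in\{Ru,\dots,R^tu\}\bigr]\le t/N.
\end{align}

If $\sigma$ has been revealed exactly on $J$, then the first return map $R$ of $\pi_j$ to $J^c$ is conditionally uniform on $\Sym(J^c)$. Indeed, replacing $\sigma$ by $\sigma\tau$ with $\tau\in\Sym(J^c)$ preserves the conditional law and replaces $R$ by $R\tau$.

\subsection{The Stein--Chen method}

\begin{lemma}\label{lem_stein}
Let $(Z,N)$ take finitely many values, with $N\in\{0,1,2,\dots\}$. Let $Y$ be an independent Poisson variable with mean $\mu\ge0$. If
\[
\bigl|\E[N\phi(Z,N)]-\mu\,\E[\phi(Z,N+1)]\bigr|\le\eta
\]
for all $\phi$ with $|\phi|\le1$, then $\dTV\bigl((Z,N),(Z,Y)\bigr)\le\eta$.
\end{lemma}

\begin{proof}
For $\mu=0$ take $\phi=1$. For $\mu>0$, the equation $\mu\phi(j+1)-j\phi(j)=\one_A(j)-\Pb[Y\in A]$ has a solution with $|\phi|\le1$ \cite[Lemma 1.1.1]{BHJ}. Apply this with a set $A$ depending on $Z$.
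\end{proof}

\section{Auxiliary theorem for distant shifts}\label{sec_aux}

\begin{theorem}\label{thm_aux}
Fix $0<\delta\le1/2$. If $h_1,\dots,h_k$ have the same sign and $d\ge\delta n$, then
\[
n^k\,\Pb[\pi_1,\dots,\pi_k\text{ are all $n$-cycles}]=2^{k-1}\mathfrak S+O(1/n).
\]
\end{theorem}

In this section constants may depend on $\delta$, and we may assume that $n$ is large. We expand by \eqref{eq_hooks} and treat large and small levels separately.

\subsection{Characters of large level}

Call $B\subset[n]$ a \emph{block} if $|B|=k+4$ and, for each $i\ge2$, the maps $h_1$ and $h_i$ differ somewhere on $B$. Put $\widehat B=\bigcup_ih_iB$. We consider three subgroups of $\Sym(\widehat B)^k$:
\begin{align*}
H_B&=\{(\tau,\dots,\tau):\tau\in\Sym(\widehat B)\},\\
H_B'&=\{(h_1\tau h_1^{-1},\dots,h_k\tau h_k^{-1}):\tau\in\Sym(B)\},\\
N_B&=\Alt(\widehat B)\times1\times\dots\times1 .
\end{align*}
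In a unitary representation, let $P_B$, $P_B'$ and $Q_B$ be the orthogonal projections onto their respective invariant vectors. Since $N_B$ is normal in $\Sym(\widehat B)^k$, the projection $Q_B$ commutes with the other two.

\begin{lemma}\label{lem_goursat}
There is $\kappa=\kappa(k)\in(0,1)$ such that $\|P_BP_B'(1-Q_B)\|\le\kappa$ for every block $B$ and every finite dimensional unitary representation of $\Sym(\widehat B)^k$.
\end{lemma}

\begin{proof}
Let $G$ be generated by $H_B$ and $H_B'$. We first show that $N_B\subset G$. For $i\ge2$, let $K_i$ be the normal subgroup of elements of $G$ with trivial $i$-th coordinate.

A permutation that commutes with $\Sym(B)$ preserves every two-element subset of $B$, so it fixes $B$ pointwise. Hence there is $\tau\in\Sym(B)$ with $h_1\tau h_1^{-1}\ne h_i\tau h_i^{-1}$. Multiplying the corresponding element of $H_B'$ by an element of $H_B$, we obtain an element of $K_i$ with non-trivial first coordinate.

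The first coordinates of $K_i$ thus form a non-trivial normal subgroup of $\Sym(\widehat B)$. As $|\widehat B|\geq5$, this subgroup contains the perfect group $\Alt(\widehat B)$. The iterated commutator subgroup of $K_2,\dots,K_k$ lies in $\bigcap_iK_i$, and its first coordinates still contain $\Alt(\widehat B)$. So $N_B\subset G$.

It follows that the ranges of the projections $P_B(1-Q_B)$ and $P_B'(1-Q_B)$ meet only in $0$. Their product therefore has norm less than $1$. Since $|\widehat B|\le k(k+4)$, only finitely many groups, subgroups and irreducible representations occur, up to isomorphism. This gives a uniform $\kappa$.
\end{proof}

\begin{lemma}\label{lem_minor}
Suppose that $d\ge\delta n$. There are $c,C>0$ such that, if one of $V_{a_1},\dots,V_{a_k}$ has level $a$, then
\[
\Bigl|\E\prod_{i=1}^k\chi_{a_i}(\pi_i)\Bigr|\le n^Ce^{-ca}.
\]
\end{lemma}

\begin{proof}
We may assume that $V_{a_1}$ has level $a$. The group $S_n^k$ acts on $V=\bigotimes_iV_{a_i}$. Averaging over $\sigma$ gives
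\begin{align}\label{eq_trace}
\E\prod_i\chi_{a_i}(\pi_i)=\sum_v\langle(h_1,\dots,h_k)v,v\rangle,
\end{align}
where $v$ runs over an orthonormal basis of the vectors fixed by the diagonal subgroup.

The diagonal subgroup permutes the standard basis of $\bigotimes_i\bigwedge^{a_i}\C^n\supset V$ up to signs. It has at most $(n+1)^{2^k}$ orbits on $k$-tuples of subsets of $[n]$. So \eqref{eq_trace} has at most $(n+1)^{2^k}$ terms. We fix one of them and write $v'=(h_1,\dots,h_k)v$.

Choose blocks $B_1,\dots,B_t$ greedily, with pairwise disjoint sets $\widehat B_j$. Each block excludes at most $k^2(k+4)$ points from later use. Since $d\ge\delta n$, we can reach $t\ge c_1n$ with $c_1>0$. Write $P_j,P_j',Q_j$ for the projections of $B_j$. Projections with different indices commute, and $P_jv=v$, $P_j'v'=v'$.

For $U\subset[t]$ put $Q^U=\prod_{j\in U}(1-Q_j)\prod_{j\notin U}Q_j$. These projections are mutually orthogonal and sum to $1$. Lemma~\ref{lem_goursat} and the Cauchy--Schwarz inequality give
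\begin{align*}
|\langle v',v\rangle|
=\Bigl|\sum_U\Bigl\langle\prod_jP_jP_j'\,Q^Uv',Q^Uv\Bigr\rangle\Bigr|
\le\sum_U\kappa^{|U|}\|Q^Uv'\|\,\|Q^Uv\|
\le\langle Tv,v\rangle^{1/2},
\end{align*}
where
\[
T=\sum_U\kappa^{2|U|}Q^U=\prod_{j=1}^t\bigl(\kappa^2+(1-\kappa^2)Q_j\bigr).
\]
The operator $T$ acts on the first factor only. As $v$ is invariant, we may replace $T$ by the average of its conjugates under $S_n$. Schur's lemma then gives
\[
\langle Tv,v\rangle=\frac{\Tr_{V_{a_1}}T}{\dim V_{a_1}}.
\]

Now $T$ is the mean of the following random even permutation $g$. Independently for each $j$, with probability $1-\kappa^2$, we shuffle $\widehat B_j$ by a uniform element of $\Alt(\widehat B_j)$. Since $g$ is even, we may take $a_1=a\le(n-1)/2$. The operator $T$ is positive semidefinite on $\bigwedge^a\C^n\supset V_a$, and $\dim V_a\ge\frac12\binom na$. Hence
\[
\langle Tv,v\rangle\le2\,\Pb[gA=A],
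\]
where $A$ is an independent uniform $a$-subset of $[n]$.

At the cost of a factor $n+1$, we may instead let $A$ contain each point independently with probability $a/n$. Each $\widehat B_j$ then meets both $A$ and its complement with probability at least $a/n$. In that case a shuffle moves $A\cap\widehat B_j$ with probability at least $1/2$. Therefore
\[
\langle Tv,v\rangle\le2(n+1)\Bigl(1-\frac{(1-\kappa^2)a}{2n}\Bigr)^t,
\]
and the lemma follows.
\end{proof}

\subsection{Characters of small level}

Put $L=\lceil\log^2n\rceil$ and
\begin{align}\label{eq_M}
M=-\sum_{j\le L}j\,\zeta_j=\sum_{a<L}(-1)^a\chi_a-L(-1)^L\chi_L .
\end{align}

\begin{lemma}\label{lem_major}
If $d\ge\delta n$, then
\[
\E\prod_iM(\pi_i)=\mathfrak S+O(1/n)\qquad\text{and}\qquad\E\Bigl[\sgn(\sigma)\prod_iM(\pi_i)\Bigr]=0 .
\]
\end{lemma}

\begin{proof}
Expand the product by \eqref{eq_zeta} as a sum over sets $A_1,\dots,A_k$ of size at most $L$. Multiplying $\sigma$ on the right by a transposition outside $\bigcup_iA_i$ changes $\sgn\sigma$ and leaves the term of $(A_i)$ unchanged. This proves the second claim.

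For $S\ne\emptyset$, let $A_S$ be the set of points that lie in $A_i$ exactly for $i\in S$. Call $\mathbf s=(s_S)=(|A_S|)$ the shape of $(A_i)$, and put $s=\sum_Ss_S$ and $j_i=\sum_{S\ni i}s_S$. Then
\begin{align}\label{eq_shapes}
\E\prod_iM(\pi_i)=\sum_{\mathbf s:\ j_1,\dots,j_k\le L}(-1)^kj_1\cdots j_k\,u(\mathbf s),
\end{align}
where
\[
u(\mathbf s)=\sum_{(A_i)\text{ of shape }\mathbf s}\E\prod_i\one\{\pi_iA_i=A_i\}(-1)^{\cyc(\pi_i|_{A_i})}.
\]
We compare $u(\mathbf s)$ with the coefficient $u_0(\mathbf s)$ of $\prod_Sz_S^{s_S}$ in $\prod_{S\ne\emptyset}(1-\rho_Sz_S)^{\nu_S}$.

A transposition inside $A_S$ multiplies the term of $(A_i)$ by $(-1)^{|S|}$. So $u(\mathbf s)=0=u_0(\mathbf s)$ if $s_S\ge2$ for some $S$ of odd size. From now on we exclude this case, and we put $\iota=\prod_{|S|\text{ odd}}(-1)^{s_S}$. Then
\[
u_0(\mathbf s)=\iota\prod_S\rho_S^{s_S},\qquad |u_0(\mathbf s)|\le(1-\delta)^{s-k}.
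\]

The conditions $\pi_iA_i=A_i$ say that $\sigma A_i=h_i^{-1}A_i$. They can hold only if $(h_i^{-1}A_i)$ also has shape $\mathbf s$, and then their probability is the reciprocal of the number of tuples of that shape. Hence $u(\mathbf s)$ is the mean, over a uniform tuple $(A_i)$ of shape $\mathbf s$, of a number $X\in[-1,1]$. Here $X$ is the conditional mean of the sign, and $X=0$ if the shapes differ. In particular $X=0$ unless
\begin{align}\label{eq_union}
\Bigl|\bigcup_ih_i^{-1}A_i\Bigr|=s.
\end{align}

Sample $s$ independent uniform points, and give $s_S$ of them the label $S$. If they are distinct, they define a uniform tuple of shape $\mathbf s$. Otherwise put $X=0$. Call a point $x$ with label $S$ \emph{regular} if the points $h_i^{-1}x$, $i\in S$, coincide. This has probability $\rho_S$. So $X_0=\iota\,\one\{\text{all points are regular}\}$ has mean $u_0(\mathbf s)$.

Call two of the sampled points $x,x'$ \emph{adjacent} if $h_i^{-1}x=h_j^{-1}x'$ for some $i,j$. This has probability at most $k^2/n$. There are three cases.
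\begin{itemize}
\item No pair is adjacent. Then \eqref{eq_union} holds exactly when all points are regular. If they are, and we condition on $\pi_iA_i=A_i$ for all $i$, then the $\pi_i$ with $i\in S$ restrict to one and the same permutation of $A_S$. The sign is then $\iota$. Thus $X=X_0$.
\item Exactly one pair is adjacent. By \eqref{eq_union}, $X=X_0=0$ unless all but at most one of the other $s-2$ points are regular. This case contributes $O(s^3(1-\delta)^s/n)$ to $\E|X-X_0|$.
\item At least two pairs are adjacent. This has probability $O(s^4/n^2)$.
\end{itemize}
The points are distinct with probability $1-O(s^2/n)$. Hence
\[
u(\mathbf s)=u_0(\mathbf s)+O\Bigl(\frac{s^3(1-\delta)^s}n+\frac{s^4}{n^2}\Bigr).
\]
These errors contribute $O(1/n)$ to \eqref{eq_shapes}. In the main term we may drop the restrictions $j_i\le L$ at the same cost. It then equals
\[
(-1)^k\frac{\partial^k}{\partial z_1\cdots\partial z_k}\prod_{S\ne\emptyset}\Bigl(1-\rho_S\prod_{i\in S}z_i\Bigr)^{\nu_S}\bigg|_{z_1=\dots=z_k=1}.
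\]
The sets with one element give the factor $\prod_i(1-z_i)$. The value is therefore $\mathfrak S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_aux}]
Put $\vartheta=(-1)^{n-1}\sgn$. By \eqref{eq_hooks} and \eqref{eq_M}, the difference
\[
n\,\one\{n\text{-cycle}\}-(1+\vartheta)M
\]
is a combination of characters $\chi_a$ of level at least $L$, with coefficients $O(L)$. By Lemma~\ref{lem_minor},
\[
n^k\,\Pb[\pi_1,\dots,\pi_k\text{ are all $n$-cycles}]=\E\prod_i\bigl(1+\vartheta(\pi_i)\bigr)M(\pi_i)+O(1/n).
\]
The signs $\vartheta(\pi_i)$ are equal, so $\prod_i(1+\vartheta(\pi_i))=2^{k-1}(1+\vartheta(\pi_1))$. Lemma~\ref{lem_major} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm_tuples}}\label{sec_tuples}

A \emph{system of size $n$} is a tuple $h=(h_1,\dots,h_k)$ of bijections $Y\to X$ between two $n$-sets. Here the $h_i$ need not be distinct. The numbers $d_S$ are defined as before. Let $\cP(h)$ be the probability that all $h_i\sigma$ are $n$-cycles, for a uniform bijection $\sigma:X\to Y$. We compare it with
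\[
\Psi(h)=\frac1n\prod_{|S|\ge2}(1+d_S)^{\nu_S}.
\]

Call $(x,y)\in X\times Y$ \emph{allowed} if $h_i(y)\ne x$ for all $i$. For an allowed pair we define a system $h^{x,y}$ of bijections $Y\setminus\{y\}\to X\setminus\{x\}$ by
\[
h_i^{x,y}(u)=\begin{cases}h_i(y)&\text{if }h_i(u)=x,\\ h_i(u)&\text{otherwise.}\end{cases}
\]
Each $h_i^{x,y}$ is a restriction of $h_i$ followed by the transposition $(x\ h_i(y))$. So the signs of the permutations $h_i^{-1}h_j$ do not change.

Let $n\geq2$ and condition on $\sigma(x)=y$. If the pair is not allowed, some $h_i\sigma$ has a fixed point. If it is allowed, the translates for $h^{x,y}$ are those for $h$ with $x$ removed from its cycle. Averaging over $x$ gives
\begin{align}\label{eq_recursion}
\cP(h)=\frac1{n^2}\sum_{(x,y)\text{ allowed}}\cP(h^{x,y}).
\end{align}
The function $\Psi$ almost satisfies the same recursion.

\begin{lemma}\label{lem_harmonic}
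Uniformly over all systems of size $n\ge2$,
\[
\frac1{n^2}\sum_{(x,y)\text{ allowed}}\Psi(h^{x,y})=\Psi(h)\bigl(1+O(n^{-2})\bigr),
\]
and each $\Psi(h^{x,y})$ is $O(\Psi(h))$. Moreover $d_S$ changes for at most $d_S^2$ allowed pairs, and then it decreases by at most $k+1$.
\end{lemma}

\begin{proof}
Fix $S$. Call $y\in Y$ regular if the $h_i(y)$, $i\in S$, coincide. Call $x\in X$ regular if the $h_i^{-1}(x)$, $i\in S$, coincide. Regular points come in matched pairs, and each side has $d_S$ irregular points. Let $d_S'$ be the value of $d_S$ for $h^{x,y}$.

If $x$ or $y$ is regular, the passage to $h^{x,y}$ deletes one regular pair from $(h_i)_{i\in S}$ and renames one point. Then $d_S'=d_S$.

If both are irregular, all regular pairs survive, so $d_S'\le d_S-1$. A newly regular point $u\in Y$ must be $h_i^{-1}(x)$ for some $i\in S$. Hence $d_S'\ge d_S-1-k$. Since $x$ is irregular, there is $j\in S$ with $h_j(u)\ne x$, and then $h_j(u)=h_i(y)$. For given $x$ this leaves at most $k^2$ values of $y$. Consequently $d_S'=d_S-1$ for $d_S^2+O(d_S)$ allowed pairs, and $d_S'<d_S-1$ for $O(d_S)$ of them.

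Put
\[
\xi_S=\Bigl(\frac{1+d_S'}{1+d_S}\Bigr)^{\nu_S}-1 .
\]
With all sums taken over allowed pairs, we have shown that
\[
\xi_S=O\Bigl(\frac1{1+d_S}\Bigr),\qquad\sum_{x,y}\xi_S=-\nu_Sd_S+O(1),\qquad\sum_{x,y}\xi_S^2=O(1).
\]
By the Cauchy--Schwarz inequality, each product of two or more of the $\xi_S$ has sum $O(1)$. By inclusion--exclusion, the number of allowed pairs is
\[
n^2-\sum_{S\ne\emptyset}\nu_S(n-d_S)=n^2-n+\sum_S\nu_Sd_S .
\]
The terms $\nu_Sd_S$ cancel, and we get
\[
\sum_{x,y}\prod_{|S|\ge2}(1+\xi_S)=n^2-n+O(1).
\]
The lemma follows, because $\Psi(h^{x,y})/\Psi(h)=\frac n{n-1}\prod_S(1+\xi_S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_tuples}]
Let $n_0$ be a large constant. Starting from a system $h$ of size $n\geq n_0$, run the Markov chain that moves to $h^{x,y}$ with probability proportional to $\Psi(h^{x,y})$. Let $h^{(t)}$ be its state of size $t\ge n_0$, and put $R=\cP/\Psi$. Iterating \eqref{eq_recursion} and Lemma~\ref{lem_harmonic} gives
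\begin{align}\label{eq_flow}
R(h)=\bigl(1+O(1/t)\bigr)\,\E R(h^{(t)}).
\end{align}
Up to isomorphism there are finitely many systems of size at most $n_0$. Taking $t=n_0$, we see that $R$ is bounded on all systems. This proves \eqref{eq_tuples} for bounded $d$. It remains to show that $R(h)=2^{k-1}+O(1/d)$ for large $d$.

Let $K$ be a large integer constant, and stop the chain at size $t_0=\min(n,Kd)\geq d$. Fix $i\ne j$. At a state of size $t$ with $d_{ij}\le d$, the distance $d_{ij}$ decreases with probability at most $Cd^2/t^2$, by Lemma~\ref{lem_harmonic}. The sum of these bounds over all steps is at most $Cd/K$.

For $d_{ij}$ to end below $d/2$, at least $r=\lceil d/(4k)\rceil$ such decreases are needed. This has probability at most $(Cd/K)^r/r!$, which is at most $2^{-r}$ if $K$ is large enough.

So, except with probability $O(2^{-r})$, all distances of $h^{(t_0)}$ are at least $d/2\ge t_0/(2K)$. In that case Theorem~\ref{thm_aux} with $\delta=1/(2K)$ gives $R(h^{(t_0)})=2^{k-1}+O(1/d)$. Since $R$ is bounded, \eqref{eq_flow} completes the proof.
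\end{proof}

\section{Proof of Theorem~\ref{thm_joint}}\label{sec_joint}

\subsection{The short cycles}

Let $N_{m,S}$ be the number of $m$-cycles that are cycles of $\pi_j$ exactly for $j\in S$. Then $C_m(\pi_i)=\sum_{S\ni i}N_{m,S}$.

\begin{lemma}\label{lem_short}
Let $m\le n/10$ and $N=N_{m,S}$. Let $Z$ be the vector of all other $N_{m',S'}$ with $m'\le m$. For $|\phi|\le1$,
\[
\E[N\phi(Z,N)]=\frac{q_{m,S}}m\,\E[\phi(Z,N+1)]+O\Bigl(\frac1{\sqrt{mn}}\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $i\in S$. Write $\pi=\pi_i$ and $g_j=h_jh_i^{-1}$, so that $\pi_j=g_j\pi$. Let $x$ be an independent uniform point, put $y=\pi^mx$, and let
\[
\mathcal S=\{j:\ g_j\text{ fixes }\pi x,\dots,\pi^mx\}.
\]
Let $\mathcal L$ be the event that the $\pi$-cycle of $x$ is longer than $m$. On $\mathcal L$ put $\sigma'=\sigma\,(x\ y)$, and use primes for quantities computed from $\sigma'$. Then $\gamma=(\pi x\ \cdots\ \pi^mx)$ is a cycle of $\pi_j'$ exactly for $j\in\mathcal S$.

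The map $(\sigma,x)\mapsto(\sigma',y,x)$ is a bijection from $\mathcal L$ onto the triples in which $y$ lies on an $m$-cycle of $\pi'$ and $x$ lies off this cycle. Hence
\begin{align}\label{eq_bijection}
m(n-m)\,\E[N\phi(Z,N)]=n\,\E\bigl[\one_{\mathcal L}\one\{\mathcal S=S\}\phi(Z',N')\bigr].
\end{align}

We claim that, with probability $1-O(m/n)$, the event $\mathcal L$ holds and the creation of $\gamma$ is the only change among the cycles of length at most $m$. Given $\sigma$, each of $x$ and $y$ is uniform. So with probability $1-O(m/n)$ both lie on cycles longer than $2m$ in every $\pi_j$. In that case a further change can occur only if
\begin{align}\label{eq_accident}
\pi_j^tx=y\quad\text{for some }j\notin\mathcal S\text{ and }1\le|t|\le m .
\end{align}

Given $\mathcal L$, the tuple $(x,\pi x,\dots,\pi^mx)$ is uniform among tuples of distinct points. Reveal $\sigma$ on $J=\{x,\dots,\pi^{m-1}x\}$. Fix $j$, and suppose that $j\notin\mathcal S$. Let $s\in[m]$ be minimal such that $g_j$ moves $\pi^sx$, and put $z=g_j\pi^sx=\pi_j^sx$. This point is none of $\pi x,\dots,\pi^sx$. Given those points, it is one of the other entries of the tuple with probability $O(m/n)$.

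Otherwise the $\pi_j$-orbit of $x$ first leaves $J$ at $z\ne y$. Let $R$ be the first return map of $\pi_j$ to $J^c$. Then \eqref{eq_accident} requires $R^tz=y$ for some $1\le|t|\le m$. By Section~\ref{sec_reveal} this has probability $O(m/n)$. The claim is proved, and \eqref{eq_bijection} becomes
\begin{align}\label{eq_almost_stein}
m\,\E[N\phi(Z,N)]=\E\bigl[\Pb[\mathcal S=S\mid\sigma]\,\phi(Z,N+1)\bigr]+O(m/n).
\end{align}

For $T\supset S$ put $U_T=\Pb[\mathcal S\supset T\mid\sigma]$ and $\rho=\rho_T$. The $g_j$ with $j\in T$ have $\rho n$ common fixed points. Take $r\in\{1,2\}$ independent copies of $x$. The $rm$ points that follow them are distinct with probability $1-O(m/n)$, and are then uniform. With $l=rm$ this gives
\[
\E U_T^r=\prod_{j<l}\Bigl(\rho-\frac{j(1-\rho)}{n-j}\Bigr)_++O(m/n)=\rho^l+O(m/n),
\]
where the last step uses $\rho^{l-1}(1-\rho)\le1/l$. Hence $\E(U_T-\rho_T^m)^2=O(m/n)$. By inclusion--exclusion,
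\[
\E\bigl|\Pb[\mathcal S=S\mid\sigma]-q_{m,S}\bigr|=O(\sqrt{m/n}).
\]
Inserting this in \eqref{eq_almost_stein} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_joint}(1)]
We may assume $b\le n/10$. Replace the $N_{m,S}$ by the $Y_{m,S}$ one at a time, starting with the largest $m$. By Lemmas~\ref{lem_stein} and~\ref{lem_short}, the total cost is $O(\sum_{m\le b}(mn)^{-1/2})=O(\sqrt{b/n})$.

Multiplying $\sigma$ by an independent uniform transposition preserves its law and changes its sign. It leaves all cycles of length at most $b$ of all $\pi_i$ unchanged, except with probability $O(b/n)$. So $\sgn\sigma$ can be replaced by an independent fair sign at cost $O(b/n)$.
\end{proof}

\subsection{Arcs of different translates}

An \emph{$i$-arc of length $t$ from $u$ to $v$} is a sequence of distinct points $u,\pi_iu,\dots,\pi_i^{t-1}u$ with $\pi_i^tu=v$.

\begin{lemma}\label{lem_overlap}
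Fix $0<\eps\le1/100$ and $i\ne j$, and let $d\to\infty$. With probability tending to $1$, every $i$-arc and every $j$-arc of lengths at most $\eps n$ have at most $51\eps^2n$ common points.
\end{lemma}

\begin{proof}
We may assume $\pi_j=\sigma$ and $\pi_i=g\sigma$, where the support $\Omega$ of $g$ has $r=d_{ij}$ points. Let $\bar\sigma$ be the first return map of $\sigma$ to $\Omega$. The \emph{segment} of $u\in\Omega$ consists of $u,\sigma u,\dots$ up to, but not including, the next visit to $\Omega$. Both permutations run through each segment in the same way. The segments follow each other according to $\bar\sigma$ and to $g\bar\sigma$ respectively.

There are $(n-r)!$ permutations with given $\bar\sigma$ and given segment lengths. So $\bar\sigma$ is uniform and independent of the lengths. Also, the total length of $p$ given segments is distributed as the $p$-th smallest element of a uniform $r$-subset of $[n]$. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, this total length is
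\begin{align}\label{eq_segments}
\text{within $\eps^2n$ of $pn/r$, except with probability $O(e^{-cr})$,}
\end{align}
where $c=c(\eps)>0$.

Put $q=\lceil2\eps r\rceil$. For $u,u'\in\Omega$, let $J=\{\bar\sigma^tu:0\le t\le q\}$ and $I=\{(g\bar\sigma)^tu':0\le t\le q\}$. Reveal $\bar\sigma$ first along $J$ and then along $I$. In the first stage, call a step \emph{bad} if the new value is the image under $g^{\pm1}$ of an earlier point of $J$. In the second stage, call it bad if the new value lies in $g^{-1}J$. There are at most $2q+2$ steps. For large $r$, each is bad with conditional probability at most $5\eps$.

A point of $I\cap J$ other than $u'$ equals $g\bar\sigma v$ with $v\in I$. If $v\notin J$, it comes from a bad step of the second stage. If $v\in J$, then $\bar\sigma v$ and $g\bar\sigma v$ are distinct points seen in the first stage, and the later one came from a bad step. Each bad step accounts for at most two points. Hence $|I\cap J|\le50\eps^2r$, except with probability $O(e^{-cr})$.

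Take a union bound over $u,u'$, and apply \eqref{eq_segments} to $O(r^2)$ families of segments. With probability tending to $1$, the following statements hold.
\begin{itemize}
\item At most $\eps^2n$ points lie outside the segments.
\item Any $q$ distinct consecutive segments, in either order, have total length more than $\eps n$.
\item For all $u,u'$, the segments of $I\cap J$ have total length at most $51\eps^2n$.
\end{itemize}
An arc of length at most $\eps n$ then lies either outside the segments or within $q+1$ consecutive ones. The lemma follows.
\end{proof}

\subsection{Changing one cycle type}

Let $\omega=(\omega_1,\dots,\omega_k)$ consist of independent uniform permutations. Let $D$ be the density of the law of the cycle types of $(\pi_1,\dots,\pi_k)$ with respect to that of $\omega$. We regard $D$ as a class function on $S_n^k$.

\begin{lemma}\label{lem_switch}
Let $c$ be an independent uniform $3$-cycle. If $d\to\infty$, then
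\[
\E\bigl|D(\omega_1c,\omega_2,\dots,\omega_k)-D(\omega)\bigr|\to0 .
\]
\end{lemma}

\begin{proof}
Fix a small $\eps>0$. Constants in $O(\cdot)$ do not depend on $\eps$, and $o(1)$ refers to $d\to\infty$ with $\eps$ fixed. Put
\[
\ell=\lfloor\eps n\rfloor,\qquad p=(\ell/n)^{2k-2},\qquad\delta=\eps^{4k},\qquad H=\lfloor\eps\delta n\rfloor .
\]
Apply Lemma~\ref{lem_overlap} at finitely many dyadic scales. This gives an event $\cE$ of probability $1-o(1)$ on which, for all $t\in[\delta n,5\eps n]$, two arcs of different translates with lengths at most $t$ share $O(t^2/n)$ points.

Call $x=(x_1,x_2,x_3)\in[n]^3$ \emph{admissible} if for each $i\ge2$ there are $a_i,b_i\in(\ell,2\ell]$ such that
\[
x_2=\pi_i^{a_i}x_1,\qquad x_3=\pi_i^{b_i}x_2,
\]
and the points $\pi_i^tx_1$, $0\le t\le a_i+b_i$, are distinct. Let $\cA(x)$ be the indicator of this event. Take $x$ uniform and independent of $\sigma$, and put
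\[
\bar\cA=\frac1H\sum_{0\le t<H}\cA(\pi_1^tx),
\]
where $\pi_1$ acts on each coordinate. In the first three steps we prove
\begin{align}\label{eq_variance}
\E(\bar\cA/p-1)^2\le O(\eps)+o(1).
\end{align}

\underline{Step 1}: the first moment.

Admissibility asks for $r=2k-2$ arcs. Let the $j$-th of them be an $i_j$-arc from $u_j$ to $v_j$, where $(u_j,v_j)$ is $(x_1,x_2)$ or $(x_2,x_3)$. Choose integers $s_j\in[0,\ell)$ and $t_j\in(\ell,2\ell]$ independently and uniformly, and put
\[
w_j=\pi_{i_j}^{s_j}u_j,\qquad w_j'=\pi_{i_j}^{s_j-t_j}v_j .
\]
For $i\ge2$ let $K_i=\{\pi_i^tx_a:|t|\le2\ell,\ a\le3\}$. Call the outcome \emph{good} if each $K_i$ has $3(4\ell+1)$ points, and $w_j,w_j'\notin K_i$ whenever $i\ne i_j$.

The first condition has probability $1-O(\eps)$. When it holds, each of $w_j,w_j'$ takes any given value in $K_{i_j}$ with conditional probability at most $1/\ell$. On $\cE$, two different sets $K_i$ share $O(\eps^2n)$ points. So the outcome is good with probability $1-O(\eps)-o(1)$.

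For a good outcome put $\tilde\sigma=\sigma\prod_j(w_j\ w_j')$. The orbit of $u_j$ under $h_{i_j}\tilde\sigma$ follows the old orbit up to $w_j$. It then continues with $\pi_{i_j}w_j'$ and reaches $v_j$ after $t_j$ steps in all. Thus $x$ is admissible for $\tilde\sigma$, with lengths $t_j$.

For fixed $x$, $(s_j)$ and $(t_j)$, the permutation $\tilde\sigma$ determines the $w_j$, so it arises from at most $n^r$ permutations $\sigma$. Different tuples $(t_j)$ give disjoint admissibility events. Summing over $(t_j)$ and averaging over $(s_j)$, we get
\begin{align}\label{eq_first}
\E\bar\cA=\E\cA(x)\ge\bigl(1-O(\eps)-o(1)\bigr)p .
\end{align}

\underline{Step 2}: an upper bound for prescribed arcs.

Condition on $x$, and reveal $\sigma$ on $G=\{\pi_1^tx_a:0\le t<H,\ a\le3\}$. Fix a list of $r\le6k$ quadruples $(i_j,u_j,v_j,t_j)$ with $\delta n\le t_1\le\dots\le t_r\le2\ell$. Let $\mathcal C$ be the event that, for each $j$, there is an $i_j$-arc $I_j$ of length $t_j$ from $u_j$ to $v_j$, and that arcs of the same translate are disjoint. We claim that the conditional probability satisfies
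\begin{align}\label{eq_arcs}
\Pb[\mathcal C\cap\cE]\le\bigl(1+O(\eps)\bigr)n^{-r}.
\end{align}

For $s=(s_j)$ with $0\le s_j<t_j$, let $\mathcal C_s$ be the event that $\mathcal C$ holds and that, for every $j$,
\[
w_j:=\pi_{i_j}^{s_j}u_j\notin G\cup I_1\cup\dots\cup I_{j-1}.
\]
Reveal the arcs in order. For the $j$-th arc, first go $s_j$ steps forward from $u_j$ and $t_j-s_j-1$ steps backward from $v_j$. For $\mathcal C_s$ to occur, $\sigma(w_j)$ must still be unrevealed, and it must take one specified value. Only $O(\eps n)$ values have been used. So $\Pb[\mathcal C_s]\le(1+O(\eps))n^{-r}$.

On $\mathcal C\cap\cE$, the arc $I_j$ has at most $3H+O(t_j^2/n)=O(\eps t_j)$ points in $G\cup I_1\cup\dots\cup I_{j-1}$. Hence $\mathcal C_s$ holds for a fraction $1-O(\eps)$ of all $s$. Averaging over $s$ proves \eqref{eq_arcs}.

\underline{Step 3}: the second moment.

For $t,t'\in[0,H)$ consider the six points $\pi_1^tx_a$ and $\pi_1^{t'}x_a$. Call $(t,t')$ \emph{close} if two of them have the form $u$ and $\pi_i^ju$ with $i\ge2$ and $0\le j\le\delta n$.

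For two points with different indices $a$ this has probability $O(\delta)$. Now consider equal indices. Suppose that $\cE$ holds and that the $\pi_1$-cycles of the $x_a$ have length at least $H$; the latter fails with probability $O(\delta)$. Then for each $t$ there are $O(\delta^2n)$ such values of $t'$. The expected fraction of close pairs is therefore
\[
O(\delta/\eps)+o(1)=O(\eps p^2)+o(1).
\]

Suppose that $(t,t')$ is not close and that both triples are admissible. For each $i\ge2$, cut the union of the two required $\pi_i$-paths at the six points. This gives disjoint $i$-arcs with lengths in $[\delta n,2\ell]$. If the paths are disjoint, these are the four prescribed arcs, and there are $\ell^4$ choices for their lengths. Otherwise the arcs connect all six points, so their number is $e\in\{5,6\}$. There are then $O(\ell^e)$ choices for their endpoints and lengths.

Summing \eqref{eq_arcs} over all choices, we find that on $\cE$ this situation has probability at most
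\[
\bigl(1+O(\eps)\bigr)\bigl((\ell/n)^4+O(\eps^5)\bigr)^{k-1}=\bigl(1+O(\eps)\bigr)p^2 .
\]
Hence $\E\bar\cA^2\le(1+O(\eps))p^2+o(1)$. Together with \eqref{eq_first} this proves \eqref{eq_variance}.

\underline{Step 4}: the switching.

Let $c_x=(x_1\ x_2\ x_3)$, and let $c_x=1$ if the points are not distinct. Let $\mu$ be the tuple of cycle types of $(\pi_1,\pi_2,\dots,\pi_k)$, and let $\mu'$ be that of $(\pi_1c_x,\pi_2,\dots,\pi_k)$.

Suppose that $x$ is admissible and $i\ge2$. Passing from $\pi_i$ to $\pi_ic_x$ interchanges two adjacent stretches of one cycle, namely $\pi_ix_1,\dots,x_2$ and $\pi_ix_2,\dots,x_3$. The cycle type stays the same, and $(x_1,x_3,x_2)$ satisfies the admissibility condition with $a_i$ and $b_i$ interchanged. So
\[
(\sigma,x)\mapsto\bigl(\sigma c_x,(x_1,x_3,x_2)\bigr)
\]
is an involution of the admissible pairs that interchanges $\mu$ and $\mu'$. It follows that $\E[\cA(x)\phi(\mu,\mu')]=0$ for every antisymmetric function $\phi$.

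Replacing $x$ by $\pi_1x$ conjugates $\pi_1c_x$ by $\pi_1$, so it leaves $\mu'$ unchanged. Hence also $\E[\bar\cA\,\phi(\mu,\mu')]=0$. By \eqref{eq_variance},
\[
|\E\phi(\mu,\mu')|\le O(\sqrt\eps)+o(1)
\]
uniformly over antisymmetric $\phi$ with $|\phi|\le1$.

Take for $\phi(\mu,\mu')$ the sign of $D(\mu)-D(\mu')$, and put $\omega'=(\omega_1c_x,\omega_2,\dots,\omega_k)$. The pair $(\omega,\omega')$ is exchangeable, so
\[
\E\phi(\mu,\mu')=\E[D(\omega)\phi(\omega,\omega')]=\tfrac12\,\E|D(\omega)-D(\omega')| .
\]
Since $\eps$ is arbitrary and $\Pb[c_x=1]\to0$, the lemma follows.
\end{proof}

\subsection{The long cycles}

\begin{proof}[Proof of Theorem~\ref{thm_joint}(2)]
Fix a small $\eta>0$ and put $b'=\lfloor\eta n\rfloor$. We first prove the assertion for $b'$ in place of $b$. Expand
\[
g:=\sqrt D=\sum_{\la}\hat g(\la)\prod_i\chi_{\la^i},\qquad\la=(\la^1,\dots,\la^k),
\]
so that $\sum_\la\hat g(\la)^2=1$. Lemma~\ref{lem_switch} applies to every coordinate, and $(\sqrt u-\sqrt v)^2\le|u-v|$. Hence, for each $i$,
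\[
\sum_\la\hat g(\la)^2\Bigl(1-\frac{\chi_{\la^i}(c)}{\chi_{\la^i}(1)}\Bigr)\to0 .
\]
By Lemma~\ref{lem_characters}, the terms in which some $\la^i$ has level above $b'$ have total weight $o(1)$. The other terms are measurable with respect to the $\sigma$-field $\mathcal F$ generated by the $b'$-data of $\omega_1,\dots,\omega_k$. So $g_0=\E[g\mid\mathcal F]$ satisfies $\|g-g_0\|_2\to0$, and
\[
\|D-\E[D\mid\mathcal F]\|_1\le2\|g^2-g_0^2\|_1\le4\|g-g_0\|_2\to0 .
\]
The function $\E[D\mid\mathcal F]$ is the density of the $b'$-resampling. This proves the assertion for $b'$.

Now let $(\tau_i)$ be the $b$-resampling. For large $n$ we have $b<b'$, so a further $b'$-resampling does not change the law of $(\tau_i)$. It thus suffices to show that the $b'$-data of $(\pi_i)$ and of $(\tau_i)$ are at total variation distance $O(\sqrt\eta)+o(1)$. We compare both with the $b$-data of $(\pi_i)$, completed by independent Poisson variables of mean $1/m$ for $b<m\le b'$ and $i\le k$.

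For $(\pi_i)$ the comparison follows from part (1), because
\[
\sum_{m>b}\sum_{|S|\ge2}\E Y_{m,S}\le\sum_{i<j}\sum_{m>b}\frac{\rho_{\{i,j\}}^m}m\le\frac{k^2n}{bd}\to0 .
\]
For $(\tau_i)$, the $k$ vectors $(C_m(\tau_i))_{b<m\le b'}$ are independent given the $b$-data. Each $\tau_i$ on its own is uniform. By part (1) for a single permutation, the conditional law of each vector is at expected distance $O(\sqrt\eta)$ from the product Poisson law. Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Application to multiplicative class functions}\label{sec_mult}

\subsection{Correlations}

\begin{proof}[Proof of Theorem~\ref{thm_elliott}]
Since $\Delta\le2\log d+O(1)$, we have $d\to\infty$. Put $b=\lceil\Delta n/d\rceil$, so that $b/n\to0$ and $bd/n\to\infty$. Let $\Delta'$ be the minimum in \eqref{eq_nonpret} with the range $b<m\le n$. Then $\Delta'\ge\Delta-O(\log\Delta)\to\infty$. By Theorem~\ref{thm_joint}(2) it is enough to show that
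\begin{align}\label{eq_conditional}
\E\bigl|\E[F_1(\sigma)\mid b\text{-data of }\sigma]\bigr|\to0 .
\end{align}

Let $a_N(f)$ be the coefficient of $z^N$ in $\exp(\sum_{b<m\le n}f_mz^m/m)$. Fix counts $c_1,\dots,c_b$ and put $N=n-\sum_mmc_m$. By Cauchy's formula for the size of a conjugacy class, these counts contribute at most
\[
\bigl(|a_N(f)|+|a_N(-f)|\bigr)\prod_{m\le b}\frac1{m^{c_m}c_m!}
\]
to \eqref{eq_conditional}, with both signs included. The products sum to at most $\exp(\sum_{m\le b}1/m)\le eb$. The event $N<n/2$ has probability at most $2b/n$. So it remains to prove that $b\,a_N(\pm f)\to0$ uniformly for $n/2\le N\le n$. Both signs are treated in the same way.

Put $\Lambda(z)=\sum_{b<m<N}f_mz^m/m$ and $G=e^\Lambda$. Then $a_N(f)=[z^N]G+O(1/n)$, and
\[
B:=\max_{|z|\le1}|G(z)|=O\Bigl(\frac nb\,e^{-\Delta'}\Bigr).
\]
As $\Lambda'$ has degree less than $N-1$,
\[
N[z^N]G=[z^{N-1}]\,\Lambda'(z)\bigl(G(z)-1\bigr)=\int_0^1[z^{N-1}]\,z\Lambda'(z)\Lambda'(tz)G(tz)\,dt .
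\]
Write $u=1-t$. On the unit circle, the $L^2$-norms of $\Lambda'(z)$ and $\Lambda'(tz)$ are at most $\sqrt N$ and $e^{-bu}u^{-1/2}$. Furthermore
\[
|G(tz)|\le\exp\int_{bu}^\infty\frac{e^{-s}}s\,ds\le1+\frac1{bu},
\]
so that $e^{-bu}|G(tz)|\le\min(B,1/(bu))$. The Cauchy--Schwarz inequality gives
\[
N\bigl|[z^N]G\bigr|\le\sqrt N\int_0^\infty\min\Bigl(B,\frac1{bu}\Bigr)\frac{du}{\sqrt u}=4\sqrt{NB/b}.
\]
Hence $b\,|a_N(f)|=O(b/n+e^{-\Delta'/2})\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_W}]
We show that $\Delta\ge c\log d-O(1)$ for $f_m=f(x^m)$, with constants depending on $f$ and $x$. Put $\psi(u)=f(u)\overline{f(xu)}^2f(x^2u)$.

Suppose that $\psi\not\equiv1$. Then $|1-\psi|$ is bounded below on some arc of the circle, and $x^m$ visits this arc with bounded gaps. With $w_m=sf_mz^m$ we have $\psi(x^m)=w_m\overline{w_{m+1}}^2w_{m+2}$. So at each visit one of $1-\Re w_m$, $1-\Re w_{m+1}$ and $1-\Re w_{m+2}$ is bounded below, uniformly in $s$ and $z$. The claim follows.

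Suppose that $\psi\equiv1$. Then $|f|=1$, and $f(xu)/f(u)$ is invariant under an irrational rotation, hence constant. Comparing Fourier coefficients gives $f(u)=\beta u^j$ with $|\beta|=1$, and $\beta\ne\pm1$ by assumption. For $|w|=1$, the sum $\sum_{n/d<m\le n}w^m/m$ differs by $O(1)$ from the sum of $1/m$ over those of its indices with $m|1-w|\le1$. The latter sum is real and lies in $[0,\log d+O(1)]$. Thus $\Delta\ge(1-|\Re\beta|)\log d-O(1)$.
\end{proof}

\subsection{The joint central limit theorem}

\begin{proof}[Proof of Corollary~\ref{cor_clt}]
Put $c_m=\log f(x^m)\in\R^2$. It is shown in \cite[Section 5]{Zei} that
\[
\frac1N\sum_{m\le N}c_mc_m^T\to\Sigma,\qquad\frac1N\sum_{m\le N}|c_m|^3=O(1),\qquad\sum_{m\le N}\frac{c_m}m=m(f)\log N+O(1),
\]
with constants depending on $f$ and $x$. Take $b=\lfloor n/\log n\rfloor$. The cycles longer than $b$ contribute $O(\log\log n)$ in $L^1$ to each $w^n(f)(x)(\pi_i)$. By Theorem~\ref{thm_joint}(1) we may therefore work with
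\[
X_i=\sum_{m\le b}c_m\sum_{S\ni i}Y_{m,S}.
\]
We have $\E X_i=m(f)\log n+O(\log\log n)$. By \eqref{eq_q} and partial summation,
\[
\operatorname{Cov}(X_i,X_j)=\sum_{m\le b}\frac{\rho_{\{i,j\}}^m}m\,c_mc_m^T=\bigl(\alpha_{ij}\Sigma+o(1)\bigr)\log n .
\]
The $Y_{m,S}$ are independent Poisson variables. So the logarithm of the joint characteristic function of the vectors $(X_i-\E X_i)/\sqrt{\log n}$ equals its quadratic part, up to an error
\[
O\Bigl((\log n)^{-3/2}\sum_{m\le b}\frac{|c_m|^3}m\Bigr)=o(1)
\]
at each fixed argument. This proves the corollary.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABT} R.~Arratia, A.~D. Barbour and S.~Tavar\'e. \emph{Logarithmic combinatorial structures: a probabilistic approach}. European Mathematical Society, Z\"urich, 2003.

\bibitem{AT} R.~Arratia and S.~Tavar\'e. The cycle structure of random permutations. \emph{Ann. Probab.}, 20:1567--1591, 1992.

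\bibitem{BHJ} A.~D. Barbour, L.~Holst and S.~Janson. \emph{Poisson approximation}. Oxford University Press, 1992.

\bibitem{Ber} E.~Bertram. Even permutations as a product of two conjugate cycles. \emph{J. Combin. Theory Ser. A}, 12:368--380, 1972.

\bibitem{Boc} G.~Boccara. Nombre de repr\'esentations d'une permutation comme produit de deux cycles de longueurs donn\'ees. \emph{Discrete Math.}, 29:105--134, 1980.

\bibitem{CDM} S.~Chatterjee, P.~Diaconis and E.~Meckes. Exchangeable pairs and Poisson approximation. \emph{Probab. Surv.}, 2:64--106, 2005.

\bibitem{CZ} N.~Cook and O.~Zeitouni. Maximum of the characteristic polynomial for a random permutation matrix. \emph{Comm. Pure Appl. Math.}, 73:1660--1731, 2020.

\bibitem{DaZ} K.~Dang and D.~Zeindler. The characteristic polynomial of a random permutation matrix at different points. \emph{Stochastic Process. Appl.}, 124:411--439, 2014.

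\bibitem{DeZ} P.-O. Dehaye and D.~Zeindler. On averages of randomized class functions on the symmetric groups and their asymptotics. arXiv:0911.4038.

\bibitem{Ell} P.~D. T.~A. Elliott. On the correlation of multiplicative functions. \emph{Notas Soc. Mat. Chile}, 11:1--11, 1992.

\bibitem{GHS} A.~Granville, A.~J. Harper and K.~Soundararajan. Mean values of multiplicative functions over function fields. \emph{Res. Number Theory}, 1:Art.~25, 2015.

\bibitem{HKOS} B.~M. Hambly, P.~Keevash, N.~O'Connell and D.~Stark. The characteristic polynomial of a random permutation matrix. \emph{Stochastic Process. Appl.}, 90:335--346, 2000.

\bibitem{HL} G.~H. Hardy and J.~E. Littlewood. Some problems of `Partitio numerorum' III. \emph{Acta Math.}, 44:1--70, 1923.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

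\bibitem{KM} M.~S. Kammoun and M.~Ma\"ida. Small cycle structure for words in conjugation invariant random permutations. arXiv:2204.04759.

\bibitem{Kas} M.~Kassabov. Subspace arrangements and property T. \emph{Groups Geom. Dyn.}, 5:445--477, 2011.

\bibitem{KW} J.~H. Kim and N.~C. Wormald. Random matchings which induce Hamilton cycles, and Hamilton decompositions of random regular graphs. \emph{J. Combin. Theory Ser. B}, 81:20--44, 2001.

\bibitem{LS} M.~Larsen and A.~Shalev. Characters of symmetric groups: sharp bounds and applications. \emph{Invent. Math.}, 174:645--687, 2008.

\bibitem{Mac} I.~G. Macdonald. \emph{Symmetric functions and Hall polynomials}. Second edition, Oxford University Press, 1995.

\bibitem{Man} E.~Manstavi\v cius. Additive and multiplicative functions on random permutations. \emph{Lithuanian Math. J.}, 36:400--408, 1996.

\bibitem{MRT} K.~Matom\"aki, M.~Radziwi\l\l{} and T.~Tao. An averaged form of Chowla's conjecture. \emph{Algebra Number Theory}, 9:2167--2196, 2015.

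\bibitem{Nica} A.~Nica. On the number of cycles of given length of a free word in several random permutations. \emph{Random Structures Algorithms}, 5:703--730, 1994.

\bibitem{Rib} K.~A. Ribet. On $l$-adic representations attached to modular forms. \emph{Invent. Math.}, 28:245--275, 1975.

\bibitem{SS} W.~Sawin and M.~Shusterman. On the Chowla and twin primes conjectures over $\mathbb F_q[T]$. \emph{Ann. of Math.}, 196:457--506, 2022.

\bibitem{Sta} R.~P. Stanley. Factorization of permutations into $n$-cycles. \emph{Discrete Math.}, 37:255--262, 1981.

\bibitem{Wor} N.~C. Wormald. Models of random regular graphs. In \emph{Surveys in combinatorics, 1999}, pages 239--298. Cambridge University Press, 1999.

\bibitem{Zei} D.~Zeindler. Central limit theorem for multiplicative class functions on the symmetric group. arXiv:1010.5361.

\end{thebibliography}

\end{document}
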